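# The Complexity of Learning Binary Acyclic CP-Nets from Locally Corrupted Swap Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that elicits preferences must cope with missing and wrong answers. Alanazi, Mouhoub and Zilles learn complete binary acyclic CP-nets with $n$ attributes and indegree at most $k$ from swap queries, assuming that at most $t$ neighbours of any swap are corrupted. They replace each query by a vote among its $n-1$ neighbours. We determine how far this method can be improved.

For $1\le k\le n-2$, let $\tau=\max\{n-1-2k,\lceil 2(n-1-k)/3\rceil\}$. Learning is possible despite omissions exactly when $t<\tau$, and despite lies exactly when $2t<\tau$. At the largest number of lies that their theorem allows, voting is optimal among deterministic learners up to a constant factor for $2\le k\le n^{1-\eta}$, with $\eta>0$ fixed. It is optimal up to a factor $1+o(1)$ when $k\to\infty$ and $k=o(\sqrt{n/\log n})$. For randomized learners facing lies, the query complexity is $\Theta(n2^k\log n\cdot\min\{n,n^2/\Delta^2\})$, where $\Delta=n-1-2t$, provided that $1\le k\le\log n$ and $2k<\Delta\le n/250$.

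## 1. Introduction

Conditional preference networks (CP-nets) [2] describe how the preferred value of each attribute depends on a few other attributes. They can be elicited by asking a user to compare *swaps*, which are pairs of outcomes that differ in one attribute. A user may decline some of these questions or answer them wrongly, and asking again need not help.

Alanazi, Mouhoub and Zilles [1, Section 8] model this by an adversary who corrupts a fixed set of swaps. The set may be exponentially large, but it contains at most $t$ of the $n-1$ neighbours of any swap. For complete binary acyclic nets of indegree at most $k$, with $n>2k+2$, their voting strategies LIM and MAL tolerate

$$t_{\rm LIM}=n-2-2k\ \text{ omissions},\qquad t_{\rm MAL}=\lfloor (n-1)/2\rfloor-k-1\ \text{ lies}$$

per neighbourhood. Voting multiplies the number of queries by up to $n-1$. They prove no lower bound under this local constraint.

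We ask whether a learner can tolerate more corruption, and whether it can use fewer queries. All our results concern complete binary acyclic nets and swap queries. Below, $\mathcal U_k$ is the least size of an $(n-1,k)$-universal set.

(a) We find the exact tolerance for both kinds of corruption and all $1\le k\le n-2$. The value $t_{\rm LIM}$ is optimal precisely when $k\le(n-1)/4$. Beyond that point the threshold for omissions is $\lceil2(n-1-k)/3\rceil$ (Theorem 1).

(b) For $k\ge2$ and $(k\log n)^{1+\eta}\le t\le t_{\rm MAL}$, with $\eta>0$ fixed, deterministic learning despite lies takes $\Theta(nt\,\mathcal U_k)$ queries. If also $k\to\infty$ and $t/(k^2\log n)\to\infty$, it takes $(2+o(1))nt\,\mathcal U_k$ queries (Theorem 2). We obtain this leading constant although the order of $\mathcal U_k$ is unknown.

(c) For $1\le k\le t/4$, omissions alone force $\Omega(nt2^k\log(t/4))$ deterministic queries (Theorem 3). Hence the $O(n^2\log n)$ bound of [1] for tree CP-nets is tight.

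(d) For $k\ge1$ and $\Delta=n-1-2t$ with $2k<\Delta\le n/250$, randomized learning despite lies needs $\Omega(n2^k\log n\cdot\min\{n,n^2/\Delta^2\})$ queries. This is tight for $k\le\log n$ (Theorem 4).

## 2. Related Work

### 2.1. Learning from Corrupted Queries

Koriche and Zanuttini [3] studied exact learning of CP-nets from perfect oracles. Oracles that omit or falsify answers were studied by Angluin et al. [4] and Bisht et al. [5], with bounds in terms of the total number of corrupted answers. Local correction of juntas [12] also bounds the total corruption. Locally bounded faults appear in distributed computing [14].

The closest work to ours is [1, Theorem 10 and Corollaries 1 and 2], and we know of no later bounds for its model. Gopalan et al. [11] use the same majority rule for functions of low sensitivity.

### 2.2. Juntas and Universal Sets

Damaschke [6] related the learning of juntas to universal sets, and Bshouty and Costa [7] sharpened several of his bounds. From this work we borrow the adversary that always answers 0, the splitting of two juntas into shared and private coordinates, and the hashing of coordinates into blocks.

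For fixed $k$, an array that shows every pattern on every $k$ of its $n$ columns at least $t$ times needs only $\Theta(t+\log n)$ rows [10]. Our Lemma 3 shows that, for large enough $t$, the cost becomes multiplicative when those rows must have a common neighbour.

## 3. Background

### 3.1. CP-Nets and Oracles

Let $V$ be a set of $n$ binary variables, and put $d=n-1$. A complete CP-net gives each $v\in V$ a function $f_v:\{0,1\}^{V\setminus\{v\}}\to\{0,1\}$, which states the preferred value of $v$ in each context. The parents of $v$ are the coordinates on which $f_v$ depends.

The class $\mathcal C^k_{ac}$ consists of the nets whose parent graph is acyclic and in which each $f_v$ is a *$k$-junta*, that is, depends on at most $k$ coordinates. A swap query $(v,x)$ asks for $f_v(x)$. In all our constructions, every parent has a constant function, so acyclicity is automatic.

Two points of $\{0,1\}^d$ are *neighbours* if they differ in one coordinate. The *load* of a set $L\subseteq\{0,1\}^d$ is the largest number of neighbours that any point of the cube has in $L$. For each $v$, an adversary fixes a set $L_v$ of load at most $t$. On $L_v$, a *limited* oracle answers $\perp$ and a *malicious* oracle gives the wrong value. All other answers are correct. This is the condition $|F^1(x)\cap L|\le t$ of [1].

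Let $\mathrm{MQ}_{\rm lim}$ and $\mathrm{MQ}_{\rm mal}$ be the least worst-case numbers of queries with which a deterministic learner, knowing $n,k,t$, identifies every net in $\mathcal C^k_{ac}$ from the respective oracle. Define $\mathrm{RQ}_{\rm mal}$ likewise for randomized learners with success probability at least $2/3$. Reading $\perp$ as 0 shows that $\mathrm{MQ}_{\rm lim}\le\mathrm{MQ}_{\rm mal}$.

We assume that queries are not repeated. Against a deterministic learner, the target and the sets $L_v$ may be chosen during the run, since fixing them beforehand produces the same run. We count queries and do not bound running time. Logarithms are binary, and asymptotic statements refer to $n\to\infty$, with $k$ and $t$ allowed to depend on $n$.

### 3.2. Universal Sets and Voting

A *$k$-subcube* is obtained by fixing $k$ coordinates. A point outside a subcube has at most one neighbour in it. A subset of $\{0,1\}^s$ is *$(s,k)$-universal* if it meets every $k$-subcube. Let $U(s,k)$ be the least size of such a set, so that $\mathcal U_k=U(d,k)$. For $2\le k\le s$, we have [8, 9]

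$$2^{k-2}\log(s-k+2)\le U(s,k)=O(k2^k\log s).\tag{1}$$

The lower bound holds because, among the rows with a given pattern on $k-2$ columns, the remaining columns must be distinct.

A $k$-junta can be learned from a perfect oracle with $\mathcal U_k+k\lceil\log d\rceil$ queries [6; 1, Algorithm 2]. At most $k$ neighbours of a point have a different value from that point. A vote among $t+2k+1$ neighbours therefore overcomes omissions, and a vote among $2t+2k+1$ overcomes lies. Thus the strategies of [1] give

$$\begin{aligned}\mathrm{MQ}_{\rm lim}&\le n(t+2k+1)(\mathcal U_k+k\lceil\log d\rceil)&&\text{if }t<d-2k,\\ \mathrm{MQ}_{\rm mal}&\le n(2t+2k+1)(\mathcal U_k+k\lceil\log d\rceil)&&\text{if }2t<d-2k.\end{aligned}\tag{2}$$

## 4. The Exact Tolerance

Put $h=d-k$ and $\tau=\max\{d-2k,\lceil 2h/3\rceil\}$.

**Theorem 1.** *Let $1\le k\le n-2$. The class $\mathcal C^k_{ac}$ can be identified*

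1. *from a limited oracle if and only if $t<\tau$;*
2. *from a malicious oracle if and only if $2t<\tau$.*

*Whenever identification is possible, $O(n^2k2^k\log(2n/k))$ deterministic non-adaptive queries suffice.*

The proof rests on a lemma about the set on which two juntas disagree. A *pattern* is a non-empty set, given in the form

$$D=\{x: x_S=\sigma,\ f(x_A)\ne g(x_B)\},$$

where $S,A,B$ are disjoint, $|A|=|B|=a$, $|S|=k-a$, and $f,g$ are Boolean functions. Its *weight* is the largest of three numbers: 1, the size of the smaller preimage of $f$, and the size of the smaller preimage of $g$. A *witness* for $D$ is a point with at least $\tau$ neighbours in $D$.

Any two distinct $k$-juntas disagree on all points of some pattern. To see this, pad their sets of relevant coordinates to size $k$, and fix the shared coordinates as in a point of disagreement.

**Lemma 1.** *The witnesses for a pattern of weight $w$ form at least a fraction $w2^{-k}/32$ of $\{0,1\}^d$.*

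*Proof.* We work in the subcube $x_S=\sigma$, which has dimension $h+a$ and density $2^{a-k}$. If $f$ and $g$ are both constant, then $D$ is this subcube and all its points are witnesses.

Otherwise, let $p$ and $q$ be the fractions of inputs on which $f$ and $g$ take their less frequent values. By symmetry assume $p\ge q$, so that $p=w2^{-a}$. It suffices to show that witnesses have relative density at least $p/32$.

Let $\alpha(y)$ be the number of neighbours of $y$ at which $f$ differs from $f(y)$, and define $\beta(z)$ likewise for $g$. A point $x$ of the subcube with $x_A=y$ and $x_B=z$ has

$$\begin{cases}h+a-\alpha(y)-\beta(z)&\text{if }x\in D,\\ \alpha(y)+\beta(z)&\text{if }x\notin D\end{cases}\tag{3}$$

neighbours in $D$. For each $z$, at least a fraction $p$ of all $y$ satisfy $f(y)\ne g(z)$.

If $h-a\ge\tau$, then every point of $D$ is a witness and we are done. So assume $h-a<\tau$. Since $h-a\ge d-2k$, this forces $\tau=\lceil2h/3\rceil$ and $a>h/3$. Also $a\le h$, because $k+a\le d$.

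*Case 1: $q\le1/8$.* At most $aq2^a$ edges join inputs on which $g$ differs. So the inputs with the more frequent value and $\beta(z)>h/3$ form at most a fraction $3aq/h\le3q$ of all $z$. Hence at least a fraction $1-4q\ge1/2$ of all $z$ satisfy $\beta(z)\le h/3$. By (3) and $\alpha\le a$, every point of $D$ with such a $z$ is a witness. These points have relative density at least $p/2$.

*Case 2: $q>1/8$.* For $i=0,1$, choose $y_i\in f^{-1}(i)$ and $z_i\in g^{-1}(i)$ uniformly and independently. The counts (3) for the four pairs $(y_i,z_j)$ sum to $2(h+a)$. One of them is therefore at least $(h+a)/2>2h/3$. So for some $i,j$, at least a quarter of $f^{-1}(i)\times g^{-1}(j)$ gives witnesses. These have relative density at least $pq/4\ge p/32$. ∎

*Proof of Theorem 1.* Put $K=\binom dk^2 2^{7k}$. There are at most $\binom dk^2 2^k\cdot4(2^k+1)^{2w}\le K^w$ patterns of weight $w$. Choose $\lceil32\cdot2^k\ln(3K)\rceil$ random points. By Lemma 1, some pattern has no witness among them with probability at most $\sum_{w\ge1}K^w(3K)^{-w}=1/2$.

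Fix a choice that contains a witness for every pattern. For each variable, query all neighbours of the chosen points. Every $k$-junta other than $f_v$ differs from $f_v$ on at least $\tau$ neighbours of some chosen point.

- If $t<\tau$, a limited oracle answers one of these queries, which refutes that junta.
- If $2t<\tau$, that junta disagrees with a malicious oracle on at least $\tau-t>t$ of these queries. In contrast, $f_v$ has at most $t$ disagreements in every neighbourhood.

In both cases $f_v$ is determined.

For the converse, let $a=\min\{k,\lfloor h/3\rfloor\}$, so that $\tau=h-a\ge2a$. Split the coordinates into sets $S,A,B,R$ of sizes $k-a,a,a,\tau$. Write $\oplus_A$ for parity on $A$, and consider the $k$-juntas

$$f(x)=[x_S=0]\cdot(1-\oplus_A(x)),\qquad g(x)=[x_S=0]\cdot\oplus_B(x).$$

They differ exactly on $D=\{x:x_S=0,\ \oplus_{A\cup B}(x)=0\}$. There are three kinds of points:

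- A point of $D$ has $\tau$ neighbours in $D$, in the directions $R$.
- Any other point with $x_S=0$ has $2a$ neighbours in $D$, in the directions $A\cup B$.
- A point with $x_S\ne0$ has at most one neighbour in $D$.

So $D$ has load $\tau$. If $t\ge\tau$, a limited oracle can hide all of $D$.

Now choose $R'\subseteq R$ of size $\lfloor\tau/2\rfloor$, and split $D$ into $D_0,D_1$ according to $\oplus_{A\cup R'}$. The same three cases show that each part has load at most $\lceil\tau/2\rceil$. Lying about $f$ on $D_0$ gives the same oracle as lying about $g$ on $D_1$, and both are allowed if $2t\ge\tau$.

Taking $f_v\in\{f,g\}$ for one variable, and all other functions equal to 0, gives two nets that no learner can distinguish. ∎

**Example 1.** For $n=13$ and $k=6$, the guarantee of [1] does not apply. Here $\tau=4$, so a learner can tolerate three omissions or one lie per neighbourhood, and no more.

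## 5. The Complexity of Deterministic Learning

### 5.1. Malicious Oracles

**Theorem 2.** *Let $k\ge2$ and $2t<d-2k$.*

1. *If $t\ge(k\log n)^{1+\eta}$ for a fixed $\eta>0$, then $\mathrm{MQ}_{\rm mal}=\Theta(nt\,\mathcal U_k)$.*
2. *If $t/(k^2\log n)\to\infty$, then*
$$(2-o(1))\,nt\,\mathcal U_k\le\mathrm{MQ}_{\rm mal}\le(2+o(1))(1+k2^{2-k})\,nt\,\mathcal U_k.$$

A learner might save queries by letting many votes share them. We show that heavy sharing puts many queries close to a subcube, and that such subcubes are cheap to meet. This turns a short run of a learner into a universal set that is too small to exist.

**Lemma 2.** *Let $Q\subseteq\{0,1\}^d$ be non-empty, let $j\ge1$ be an integer, and let $b>0$. Some set of size at most*

$$1+e(k+1)^j\,k\ln(2d)\,|Q|/b$$

*meets every $k$-subcube that has at least $b$ points of $Q$ within distance $j$.*

*Proof.* Pick a uniform point of $Q$ and flip each coordinate independently with probability $1/(k+1)$. A point at distance $i\le j$ from a $k$-subcube lands in it with probability

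$$(k+1)^{-i}\left(\tfrac{k}{k+1}\right)^{k-i}\ge (k+1)^{-j}/e.$$

Each subcube in question is therefore hit with probability at least $\pi=b/(e(k+1)^j|Q|)$. There are at most $(2d)^k$ of them. Hence $\lceil k\ln(2d)/\pi\rceil$ independent samples hit them all with positive probability. ∎

**Lemma 3.** *Fix $\eta>0$, and let $k\ge2$ and $t\ge(k\log n)^{1+\eta}$. If every $k$-subcube contains a point with more than $t$ neighbours in $Q$, then $|Q|=\Omega(t\,\mathcal U_k)$.*

*Proof.* Let $j=\lceil1/\eta\rceil$, and let $H$ be the set of points with more than $t$ neighbours in $Q$. Form the bipartite neighbour graph between disjoint copies of $H$ and $Q$. As long as possible, delete a vertex of $Q$ of current degree at most $2j$, or a vertex of $H$ of current degree at most $t/2$.

Deletions in $Q$ remove at most $2j|Q|$ edges, and each deleted vertex of $H$ has lost more than $t/2$ of these. So the set $Z$ of deleted vertices of $H$ has size at most $4j|Q|/t$.

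A $k$-subcube $C$ that misses $Z$ contains a surviving vertex of $H$. Consider walks of length $2j+1$ from this vertex in the surviving graph. Require all steps to use distinct coordinates, and require the steps from $H$ to $Q$ to avoid the $k$ coordinates fixed by $C$. For large $n$, each of the $j+1$ steps from $H$ has at least $t/2-k-2j\ge t/4$ choices. Each step from $Q$ has at least one.

Every such walk ends at a point of $Q$ within distance $j$ of $C$, and at most $(2j+1)!$ walks share an endpoint. Apply Lemma 2 with $b=(t/4)^{j+1}/(2j+1)!$, and add $Z$ to the resulting set. This gives a universal set, so

$$\mathcal U_k\le1+\frac{|Q|}{t}\Big(4j+O_j\big((k/t)^j\,k\log n\big)\Big).$$

Since $t/k\ge(k\log n)^\eta$, the factor in parentheses is $O_\eta(1)$. ∎

*Proof of Theorem 2.* The upper bounds follow from (1) and (2).

*Part 1.* Answer every query with 0, and let $Q$ be the set of points queried for a variable $v$. For each $k$-subcube $C$, the set $Q\cap C$ must have load greater than $t$. Otherwise the answers fit both $f_v=0$ and $f_v=\mathbf 1_C$, the latter with $L_v=Q\cap C$. A point with more than $t\ge1$ neighbours in $C$ lies in $C$. So Lemma 3 applies, and we sum over $v$.

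*Part 2.* Fix $0<\varepsilon<1/8$, and put $T=\lfloor(2-4\varepsilon)t\rfloor\ge t$. It suffices to consider a correct learner that asks at most $N=2nt\,\mathcal U_k$ queries.

*The adversary.* For each variable, classify the queries as they arrive. A query is *forced* if it is adjacent to a point that already has $T$ free neighbours, and it is *free* otherwise. Thus no point ever has more than $T$ free neighbours. Call a point *full* if it has exactly $T$. Answer forced queries with 0 and free queries with fair coins, stopping after at most $N$ queries.

We claim that, with positive probability,

$$\text{every point has at most }(1-\varepsilon)t\text{ free neighbours with each of the two answers.}\tag{4}$$

Fix a time $i$ and a coordinate, and let $c$ be the neighbour of the $i$th query in that direction. The answers to free neighbours of $c$ from time $i$ on form an initial segment of a sequence of $T$ independent fair coins. By Hoeffding's inequality, one of the answers occurs more than $T/2+\varepsilon t$ times with probability at most $2e^{-\varepsilon^2t}$. There are $dN$ choices of time and coordinate, and $\ln(dN)=O(k+\log n)=o(t)$. As $T/2+\varepsilon t\le(1-\varepsilon)t$, the claim follows.

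Fix a run that satisfies (4). The queries answered 1 have load at most $t$, so the run fits the net in which all functions are 0. The learner therefore halts, and no other net may fit the run.

*What the run must contain.* Fix a variable $v$, with query set $Q$. We claim that every $k$-subcube $C$ contains a point with more than $\varepsilon t-k$ forced neighbours in $C$.

Suppose not, and count the answers that are wrong for $f_v=\mathbf 1_C$. A point outside $C$ has at most $(1-\varepsilon)t+1\le t$ wrong neighbours. A point of $C$ has at most $k$ wrong neighbours outside $C$, at most $(1-\varepsilon)t$ free ones in $C$, and at most $\varepsilon t-k$ forced ones in $C$. So $\mathbf 1_C$ would also fit the run, a contradiction.

*Extracting a universal set.* Go through the full points in any order. Put a point into $Z$ if at least $(1-\varepsilon)T$ of its free neighbours are adjacent to no earlier member of $Z$. Then $|Z|\le|Q|/((1-\varepsilon)T)$.

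Let $C$ be a $k$-subcube that misses $Z$. More than $\varepsilon t-k$ points of $C$ are adjacent to full points outside $C$:

- If $C$ contains no full point, the forced queries found above have this property.
- If $C$ contains a full point, that point was rejected. So more than $\varepsilon T$ of its neighbours are adjacent to $Z$, and all but at most $k$ of them lie in $C$.

A point outside $C$ has at most one neighbour in $C$. For large $n$, we can therefore choose $u=\lceil\varepsilon t/2\rceil$ distinct full points at distance 1 from $C$. Each has at least $T-k$ queried neighbours that are also at distance 1 from $C$. Two distinct points share at most two neighbours. Hence at least

$$u(T-k)-2\binom u2\ge \varepsilon t^2/4$$

points of $Q$ lie at distance 1 from $C$. Lemma 2 with $j=1$ now gives

$$\mathcal U_k\le\frac{|Q|}{(1-\varepsilon)T}+1+\frac{4ek(k+1)\ln(2d)}{\varepsilon t^2}\,|Q|.$$

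The last term is $o(|Q|/t)$, and $\mathcal U_k\to\infty$ by (1). Thus $|Q|\ge(1-o(1))(1-\varepsilon)T\,\mathcal U_k$. Sum over $v$ and let $\varepsilon\to0$. ∎

**Corollary 1.** *Let $t=t_{\rm MAL}$. If $2\le k\le n^{1-\eta}$ for a fixed $\eta>0$, then $\mathrm{MQ}_{\rm mal}=\Theta(n^2\mathcal U_k)$. If $k\to\infty$ and $k=o(\sqrt{n/\log n})$, then $\mathrm{MQ}_{\rm mal}=(1+o(1))n^2\mathcal U_k$. The strategy MAL of [1], run with a smallest universal set, attains both bounds.*

### 5.2. Limited Oracles and Tree CP-Nets

Given $S\subseteq V$, a *cell* of a variable $v\notin S$ consists of all contexts of $v$ with a given assignment to $S$. If all parents of $v$ lie in $S$, then $f_v$ is constant on each cell. We call this value the *label* of the cell.

**Theorem 3.** *Let $1\le k\le t/4$ and $t\le n-2$. Then*

$$\mathrm{MQ}_{\rm mal}\ge\mathrm{MQ}_{\rm lim}\ge\frac{nt}{4}\max\{U(\lceil t/2\rceil,k),\ \log(t/2)\}\ge nt\,2^{k-4}\log(t/4).$$

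*Proof.* Fix $S$ of size $s=\lceil t/2\rceil\le n/2$. Give its variables the function 0, and let the other variables have parents only in $S$. Answer the first $t-s$ queries in each cell with $\perp$, and later ones with the label. Every point has $s$ neighbours outside its own cell, so the load is at most $t$. Each label costs at least $t-s+1\ge t/2$ queries.

If the adversary always discloses the label 0, the disclosed cells of each $v\notin S$ must form an $(s,k)$-universal set. Alternatively, the adversary can start with the candidates $f_v(x)=x_i$, $i\in S$, and always disclose the label given by at least half of the remaining candidates. Then at least $\log s$ labels are needed.

Summing over the $n-s\ge n/2$ variables outside $S$ gives the second inequality. The last follows from (1) for $k\ge2$ and is immediate for $k=1$. ∎

With (2), this gives complexity $\Theta(n^2\log n)$ for every fixed $k\ge1$, at both $t_{\rm LIM}$ and $t_{\rm MAL}$. In particular, the worst-case bound for trees in [1, Corollary 2] is tight.

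## 6. The Complexity of Randomized Learning

Put $\Delta=d-2t$ and $\Lambda=\min\{n,n^2/\Delta^2\}$.

**Theorem 4.** *Let $k\ge1$ and $2k<\Delta\le n/250$. Then $\mathrm{RQ}_{\rm mal}=\Omega(\Lambda\,n2^k\log n)$. If also $k\le\log n$, then $\mathrm{RQ}_{\rm mal}=\Theta(\Lambda\,n2^k\log n)$.*

### 6.1. A Hard Distribution of Lies

Independent lies at a rate close to $1/2$ would violate the load constraint at many points. We instead let the lies depend on the syndrome of a shortened extended Hamming code. Separating weak answers from disclosed bits, as we do below, is in the spirit of the noisy oracles of Ben-David and Blais [13].

Let $s=\max\{\Delta,\lceil\sqrt d\rceil\}$, $r=d-s$ and $\varepsilon=23s/r$. For large $n$ we have $\varepsilon\le1/10$ and $\varepsilon^{-2}=\Theta(\Lambda)$. Fix $S\subseteq V$ of size $s$. Its variables have the function 0 and are not corrupted. All other variables have parents only in $S$.

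For $v\notin S$, number the $r$ context coordinates outside $S$ by $0,\dots,r-1$. The *colour* of a context is the bitwise XOR of the numbers of those coordinates that equal 1. Colours lie in $\{0,\dots,m-1\}$, where $m$ is the power of two with $r\le m<2r$. Points with the same cell and colour will receive the same answer, so we assume that a learner never queries two such points.

**Lemma 4.** *There are a distribution of corrupted sets of load at most $t$, independent across cells, and a rule that declares a cell* exposed *on the basis of the answers received in it, with the following properties. For every target as above and every deterministic learner with at most $N$ queries:*

1. *Given the past, the answer to a query in an unexposed cell is 1 with probability in $[\frac12-2\varepsilon,\frac12+2\varepsilon]$, whichever label the cell has.*
2. *The expected number of exposed cells is at most $70\varepsilon^2N$.*

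*Proof.* Describe the lies in a cell by $\xi\in\{\pm1\}^m$, where $\xi_u=-1$ means that colour $u$ is corrupted. The neighbours within the cell of a point of colour $u$ have the colours $u\oplus i$, $0\le i<r$. Put

$$M(\xi)=\min_u\sum_{i<r}\xi_{u\oplus i}.$$

If $M(\xi)\ge2s$ in every cell, the load is at most $s+(r-2s)/2=(d-s)/2\le t$.

Let $\nu$ make the entries of $\xi$ independent with mean $\varepsilon$. Consider the sum of $\xi$ over a dyadic interval of length $m2^{-j}$. By Hoeffding's inequality, it falls more than $2\sqrt{m2^{-j}(j+2)}$ below its mean with probability at most $e^{-2j-4}$. Over all dyadic intervals, these probabilities total at most $\sum_{j\ge0}2^je^{-2j-4}<0.03$.

Each set $\{u\oplus i:i<r\}$ is a disjoint union of dyadic intervals of distinct lengths. Also $\sum_{j\ge0}\sqrt{2^{-j}(j+2)}<7$. So with $\nu$-probability at least $0.97$,

$$M(\xi)\ge\varepsilon r-14\sqrt m\ge3s.$$

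Define $w(\xi)=\min\{1,\max\{0,M(\xi)/s-2\}\}$. In each cell, independently, draw $\xi$ with probability proportional to $w(\xi)\nu(\xi)$. The load is then always at most $t$. Changing one entry of $\xi$ changes $w$ by at most $2/s\le\varepsilon$.

For $b\in\{0,1\}$, let $W_b$ be the $\nu$-expectation of $w$, conditioned on the entries that the answers in the cell would reveal if its label were $b$. Both values start at $W^*=\mathbb E_\nu w\ge0.97$. Declare the cell exposed as soon as either drops below $1/2$.

At a query, $W_b$ is the average of its two possible next values $W_b'$, with weights $(1\pm\varepsilon)/2$. These two values differ by at most $\varepsilon$. If the label is $b$, the two answers have probabilities $\frac{1\pm\varepsilon}2\,W_b'/W_b$. In an unexposed cell, each is at most $(1+\varepsilon)(1+2\varepsilon)/2\le\frac12+2\varepsilon$. This proves the first property.

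For either $b$, the actual probabilities thus differ from the weights by at most $3\varepsilon$. So the increment of $W_b$ is at most $\varepsilon$ in absolute value, and its mean is at most $3\varepsilon^2$ in absolute value. Hence $\sum_b(W_b-W^*)^2$ grows in expectation by at most $14\varepsilon^2$ per query.

Freeze this quantity when the cell is exposed, at which time it exceeds $0.47^2>1/5$. Summing over all cells proves the second property. ∎

### 6.2. The Lower Bound

We choose a random target and, independently, the lies of Lemma 4. By fixing coins, it suffices to consider deterministic learners that succeed with probability at least $2/3$ on this distribution. Let $N$ bound their number of queries.

**The case $k=1$.** For each $v\notin S$ independently, let $f_v(x)=x_i$ with $i\in S$ uniform. Append the label of each cell to the transcript when the cell becomes exposed.

An answer in an unexposed cell gives $O(\varepsilon^2)$ bits of information about the target. An appended label gives at most one bit, and later answers in that cell give none. By Lemma 4, the mutual information between target and transcript is $O(\varepsilon^2N)$. Fano's inequality requires it to be at least $\frac23(n-s)\log s-1$. Hence $N=\Omega(\Lambda n\log n)$.

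**The case $k\ge2$.** Split $S$ into $S_0$ of size $k-2$ and $S_1$ of size at least $s/2$. A *needle* is a set

$$C=\{x:x_{S_0}=\gamma,\ x_i\ne x_j\},\qquad i,j\in S_1\text{ distinct}.$$

For each $v\notin S$ independently, let $f_v=0$ with probability $1/2$, and otherwise let $f_v=\mathbf 1_C$ for a uniform needle $C$.

Put $\ell=\frac18\ln n$ and $q=\ell/(100\varepsilon^2)$. Suppose that $N\le cn2^k\ell/\varepsilon^2$ for a sufficiently small constant $c>0$.

*Many needles go unnoticed.* At the end of a run, call $v\notin S$ *quiet* if $f_v=0$, it has received at most $2^{k-4}q$ queries, and it has at most $2^{k-4}\ell$ exposed cells. At most $1600cn$ variables violate the second condition. By Lemma 4, at most $1120cn$ violate the third in expectation. So with probability at least $0.9$, at least $n/4$ variables are quiet.

Call a needle *unnoticed* for $v$ if it contains at most $q$ of the queries for $v$ and none of its exposed cells. For a quiet variable, at least half of the sets $\{x:x_{S_0}=\gamma\}$ contain at most $q$ queries and at most $\ell$ exposed cells.

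For such a $\gamma$, the coordinates in $S_1$ show at most $2^\ell$ different value patterns on those cells. Two random distinct coordinates share a pattern with probability at least $2^{-\ell}-1/|S_1|\ge2^{-\ell-1}$. Thus at least a fraction $2^{-\ell-2}$ of all needles are unnoticed for a quiet variable.

*Many unnoticed needles remain plausible.* Let $\rho_v(C)$ be the likelihood of the answers for $v$ under $f_v=\mathbf 1_C$, divided by their likelihood under $f_v=0$. Only queries in $C$ contribute to it.

Condition on $f_v=0$. Consider a query in an unexposed cell of $C$, and let $p,p'$ be the probabilities of the answer 1 under the labels 0 and 1. The query multiplies $1/\rho_v(C)$ by a factor with conditional mean

$$1+\frac{(p-p')^2}{p'(1-p')}\le1+100\varepsilon^2.$$

Stop this product after $\lfloor q\rfloor$ queries in $C$, or when a cell of $C$ becomes exposed. The stopped product has expectation at most $e^\ell$, and it equals $1/\rho_v(C)$ if $C$ is unnoticed. Therefore

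$$\Pr\big[C\text{ is unnoticed and }\rho_v(C)<e^{-3\ell}\ \big|\ f_v=0\big]\le e^{-2\ell}.$$

By Markov's inequality, such needles exceed a fraction $2^{-\ell-3}$ with probability at most $8(2/e^2)^\ell=o(1)$. The expected number of variables for which this happens is thus $o(n)$. So with probability at least $0.8$, at least $n/5$ variables satisfy $f_v=0$ and

$$Z_v:=\mathbb E_C\,\rho_v(C)\ge2^{-\ell-3}e^{-3\ell}\ge n^{-1/2}.$$

*The learner fails.* A transcript imposes a separate condition on the function and the lies of each variable. The posterior distribution is therefore a product over the variables, and it gives $f_v=0$ the probability $1/(1+Z_v)$.

With probability at least $0.8$, the true target thus has posterior probability at most $\theta=(1+n^{-1/2})^{-n/5}=o(1)$. The event that the output is correct and has posterior probability at most $\theta$ has probability at most $\theta$. So the learner succeeds with probability at most $0.2+\theta<2/3$, a contradiction. ∎

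### 6.3. The Upper Bound

Let $k\le\log n$, and write $f=f_v$. A *call* computes $f(x)$ with error probability at most $1/100$, independently of other calls. It costs $O(\Lambda)$ queries:

- If $\Delta\le\sqrt n$, take the vote among all neighbours of $x$.
- Otherwise $\Delta\ge4k$ for large $n$. The answer at a random neighbour differs from $f(x)$ with probability at most $(t+k)/d\le\frac12-\frac{\Delta}{4d}$, so a vote among $O(\Lambda)$ random neighbours suffices.

A *careful call* takes the majority of $O(\log n)$ calls and errs with probability at most $n^{-10}$.

**Algorithm 1.** Let $K$ be a large constant. For each variable, start with $P=\emptyset$ and perform $\lceil K2^k\log n\rceil$ trials as follows.

1. Draw $x$ uniformly, and obtain $x'$ by setting its coordinates outside $P$ to 0. For up to $\lceil K\log n\rceil$ rounds, make a call at each of $x$ and $x'$. Abandon the trial as soon as the rounds with equal results outnumber the others.
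2. Assign the coordinates at random to $k^2$ blocks. Move from $x'$ to $x$ block by block, using careful calls to find a block at which the value changes. Abandon the trial if there is none.
3. Keep the other blocks as they were at that step. Make $\lceil K\log n\rceil$ calls at random assignments to this block, and choose the literal that agrees with the most results. Add its coordinate to $P$ if two careful calls confirm that flipping it changes $f$.

Finally, abort if $|P|>k$, and otherwise read the table on $P$ by careful calls.

*Analysis.* Suppose $f(x)=f(x')$. Then Step 1 is a random walk that moves towards abandonment with probability at least $49/50$. It lasts $O(1)$ rounds in expectation and survives with probability at most $n^{-10}$. Such a trial therefore costs $O(1)$ calls in expectation.

Suppose $f(x)\ne f(x')$. Then the trial passes Step 1 with probability at least $48/49$. With probability at least $1/2$, the relevant coordinates fall into distinct blocks. In that case, on a block where the value changes, $f$ is a literal of a coordinate outside $P$, and Steps 2 and 3 find it with probability $1-o(1)$.

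So such a trial adds a new parent with probability at least $1/3$. There are at most $3k$ such trials in expectation, and each costs $O(k^2\log n)$ calls.

While $P$ misses a parent, $f(x)\oplus f(x')$ is a non-zero function of at most $k$ coordinates. Each trial then adds a parent with probability at least $2^{-k}/3$. Since $k\le\log n$, the Chernoff bound shows that all parents are found with probability at least $1-n^{-2}$. With probability $1-o(1)$, this holds for all variables and all careful calls are correct.

The expected total number of calls is $O(n(2^k+k^3)\log n)=O(n2^k\log n)$. Stopping at ten times this bound leaves a success probability above $2/3$. This completes the proof of Theorem 4. ∎

**Example 2.** Fix $k\ge1$. At $t=t_{\rm MAL}$, both deterministic and randomized learning take $\Theta(n^2\log n)$ queries. At $t=\lfloor0.499n\rfloor$, deterministic learning still takes $\Theta(n^2\log n)$ queries, while randomized learning takes $\Theta(n\log n)$.

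## 7. Conclusion

For complete binary acyclic CP-nets and swap queries, voting among neighbours reaches the optimal tolerance when $k\le(n-1)/4$. For larger $k\le n-2$, the threshold is governed by $2(n-1-k)/3$. At the tolerance $t_{\rm MAL}$, the query cost of voting cannot be improved deterministically in the ranges of Corollary 1. For fixed $k$, randomization does not improve its order either.

Several gaps remain. For limited oracles and growing $k$, our lower bound involves $U(\lceil t/2\rceil,k)$ while the upper bound involves $U(n-1,k)$. We have not determined the deterministic complexity for small $t$, the leading constant for fixed $k$, or the randomized complexity under omissions. Finally, the learner of Theorem 1 decodes by exhaustive search, and we make no claim about its running time.
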